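Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# A Crossing Count for the Regret of Local Exploration with Optimal Stopping

**Summary**

Local Exploration with Optimal Stopping (LEOS) is an algorithm of Alcaraz, Ayala-Romero, Vales-Alonso and Losilla-Lopez for tuning interference coordination in cellular networks. Their main theorem bounds its long-term regret per sample from above and below, using an auxiliary Markov chain and two applications of the renewal reward theorem. We obtain the same bounds, in the same model, from one elementary fact: the moves across a boundary between two regions alternate in direction. The proof uses only finite sums and also shows that the regret per sample converges at rate $O(1/n)$. The same fact gives their convergence time bound in a few lines. Like the original argument, our upper bound takes as a premise that local action selection is no worse than uniform sampling. A small example shows that the bound can fail without this premise.

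**KEYWORDS:** Online learning, unimodal bandits, regret, birth-death chains, level crossing

## 1 | INTRODUCTION

When small cells share spectrum with macro cells, the operator must decide how far the small cells extend and how often the macro cells stay silent. LEOS [1] learns these settings from measured performance. It samples a small region of neighboring configurations with an upper confidence bound (UCB) rule, stops when a test succeeds or a budget runs out, and recenters the region at the empirical best configuration.

The analysis involves two clocks. The algorithm moves once per exploration stage, regret is measured per sample, and the length of a stage is random and depends on the region. In [1], the steady state is studied on the first clock and transferred to the second by renewal theory.

We avoid this transfer by counting the expected number of stages spent in each region up to sample $n$. Because crossings alternate, each of these counts is a fixed multiple of the first one, up to a bounded error. The same is then true of the elapsed time and of the regret, and the unknown count cancels in their ratio.

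Section 2 reviews earlier work. Section 3 gives the model and the bounds, Section 4 works out an example, and Section 5 concludes. The proofs are in the Appendix.

## 2 | RELATED WORK AND CONTRIBUTION

### 2.1 | Related Work

LEOS draws on unimodal bandits [2] and sliding-window UCB [3]. The model and bounds studied here come from [1], which contains the only earlier proofs we know of. Its regret proof applies the renewal reward theorem [4, Theorem 3.6.1] to the exploration stages. That theorem concerns independent, identically distributed cycles, whereas the stages are Markov dependent. Completing that route therefore also requires a regeneration argument or the Markov renewal version of the theorem.

Our tools are classical. Alternation of crossings is the textbook explanation of local balance in birth-death chains [5], and underlies rate balance arguments in queueing [6, 7]. Identity (7) below is proved in the same way as Wald's identity [4]. Writing a hitting time as a sum of expected visits is standard (see, e.g., [8]), and exact formulas for birth-death chains are known [9]. From [1] we keep the termwise comparison with a geometric series, the separation of the best region from the others, and the observation that compulsory sampling yields the lower bound.

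### 2.2 | Contribution

- We apply the crossing count at a finite sample horizon, which removes renewal theory from the regret proof.
- We obtain both bounds, the existence of the limit and its rate from one computation.
- We deduce the convergence time bound from the same count.

| Step | Proof in [1] | This paper |
|---|---|---|
| Limit of the regret per sample | Renewal reward theorem | Crossing count |
| Fraction of samples in each region | Renewal reward theorem again | Not needed |
| Constant $\pi_1$ | Auxiliary chain and comparison lemma | Geometric sum |
| Convergence time | Monotonicity lemma and first passage equations | Same crossing count |

**TABLE 1** Comparison of the proofs

## 3 | PERFORMANCE ANALYSIS

### 3.1 | Markov Model

The system response is fixed. Action $a$ has mean $\mu_a$ and gap $\Delta_a=\max_b\mu_b-\mu_a$. The regret $R(n)$ is the expected sum of the gaps of the first $n$ selected actions. There are $S$ regions $\mathcal A_1,\dots,\mathcal A_S$ of $m$ actions each, with average gaps

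$$d_j=\frac1m\sum_{a\in\mathcal A_j}\Delta_a .$$

In the *worst case setting* of [1], the actions lie on a line in order of decreasing mean, and the regions are numbered in the same order. Thus $d_1\le d_j\le d_S$.

Let $Y_k$ be the region explored in stage $k=0,1,\dots$, with $Y_0$ arbitrary. For a stage in region $j$, let $\tau_j$ be its expected length, $R_j$ its expected regret, and $p_{j,j'}$ the probability that the next region is $j'$. The analysis in [1] rests on four premises, which we adopt.

- **(H1)** Given the past and $Y_k=j$, the joint law of the actions, length and next region of stage $k$ depends only on $j$ [1, Section 6.1].
- **(H2)** A stage takes at most $N$ samples, including at least one from each action of its region [1, Section 6.1 and Appendix A.2].
- **(H3)** $|Y_{k+1}-Y_k|\le1$, and there is $p_e\in[0,1)$ such that $p_{j,j+1}\le p_e$ and $p_{j+1,j}\ge1-p_e$ for $1\le j<S$ [1, Section 6.2].
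- **(H4)** Local selection is no worse than uniform sampling: $R_j\le\tau_jd_j$ [1, Appendix A.2].

Premise (H4) is asserted in [1] as a property of UCB. We list it explicitly because it does not follow from the others (Section 4). Premises (H1) and (H2) treat each stage as starting with fresh estimates, although the pseudocode of LEOS carries observations between stages. Here, as in [1], the results concern this Markov model.

### 3.2 | Constants

Set $\alpha=p_e/(1-p_e)$ and $\pi_1=(1+\alpha+\dots+\alpha^{S-1})^{-1}$. Define the weights

$$w_1=1,\qquad w_{j+1}=\frac{p_{j,j+1}}{p_{j+1,j}}\,w_j. \tag{1}$$

By (H3), each ratio in (1) is at most $\alpha$, so

$$W:=\sum_j w_j\le 1/\pi_1. \tag{2}$$

A distribution $\bar\pi$ is stationary exactly when one step preserves the mass of each set $\{1,\dots,j\}$, that is, when $\bar\pi_jp_{j,j+1}=\bar\pi_{j+1}p_{j+1,j}$ for $j<S$. Hence $\bar\pi_j=w_j/W$. The mean stage length and the constant $C$ of [1] are

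$$E[t]=\sum_j\bar\pi_j\tau_j=\frac1W\sum_jw_j\tau_j,\qquad C=\frac{\tau_1}{E[t]}. \tag{3}$$

### 3.3 | Performance Bounds

Both theorems follow from the next lemma, applied with different choices of $K$.

**Lemma 1** (crossing count). *Assume (H1) and (H3). Let $K$ be a bounded random number of stages such that each event $\{k<K\}$ is decided when stage $k$ begins. Let $v_j$ be the expected number of $k<K$ with $Y_k=j$. Then*

$$|p_{j+1,j}\,v_{j+1}-p_{j,j+1}\,v_j|\le1\qquad(1\le j<S). \tag{4}$$

*Proof.* See Appendix A.1.

The main result is Theorem 1 of [1], with a rate of convergence added.

**Theorem 1.** *Under (H1)–(H4), there is a constant $\rho$ such that $R(n)=\rho n+O(1)$. The limit $\rho=\lim_{n\to\infty}R(n)/n$ satisfies*

$$\frac1N\sum_{a\in\mathcal A_1}\Delta_a\;\le\;\rho\;\le\;(1-\pi_1C)\sum_{a\in\mathcal A_S}\frac{\Delta_a}{m}+\pi_1C\sum_{a\in\mathcal A_1}\frac{\Delta_a}{m}. \tag{5}$$

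*Proof.* See Appendix A.2.

**Remark 1.** Only the last step of the proof uses (H4). Without it, put $\varepsilon=\max_j(R_j/\tau_j-d_j)$ and replace each $d_j$ by $d_j+\varepsilon$ in that step. This gives (5) with $\varepsilon$ added to the right side, for any selection and stopping rules satisfying (H1)–(H3). Premise (H4) says that $\varepsilon\le0$.

**Theorem 2** (convergence time). *Assume (H1)–(H3), and let $T$ be the number of samples taken before the region first becomes $\mathcal A_1$. Then*

$$E[T]\le\frac{N}{1-p_e}\sum_{j=0}^{S-2}(1+\alpha+\dots+\alpha^{j}). \tag{6}$$

*Proof.* See Appendix A.3.

This is the bound derived in equations (A12) and (A16) of [1]. The statement of Theorem 2 there starts the sum at $j=1$. That is a misprint, since it would give $E[T]\le0$ for $S=2$.

**Remark 2.** The bounds (5) and (6) extend to two or more parameters. Let the regions be the vertices of a connected graph, still with $d_1\le d_j\le d_S$, and let every transition follow an edge or stay in place. Instead of (H3), assume that with probability at least $1-p_e$ a stage moves closer to region 1, or remains there if it started there. Appendix A.4 gives the details.

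## 4 | A NUMERICAL EXAMPLE

For $S=1$, the upper bound in (5) reads $R_1/\tau_1\le d_1$, which is exactly (H4). We now show that UCB can violate this premise, and the bound with it.

Take four actions. Actions 1, 2 and 4 always pay 11, 10 and 5. Action 3 pays 0 or 12 with equal probability. The gaps are $0,1,5,6$, and the regions $\mathcal A_1=\{1,2,3\}$ and $\mathcal A_2=\{2,3,4\}$ have $d_1=2$ and $d_2=4$. Set $N=4$ and choose the stopping threshold so high that no stage ends early. Then $C=1$.

After one sample of each local action, the UCB bonuses are equal, so the fourth sample goes to the action with the largest observation. Hence

$$R_1=6+\tfrac12\cdot5=\tfrac{17}{2},\qquad R_2=12+\tfrac12\cdot5+\tfrac12\cdot1=15 .$$

From either region, the next region is $\mathcal A_2$ exactly when action 3 pays 12 twice, which has probability $1/4$. Thus (H1)–(H3) hold with $p_e=1/4$, and $\bar\pi_1=\pi_1=3/4$. However,

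$$\rho=\frac14\left(\frac34\cdot\frac{17}{2}+\frac14\cdot15\right)=\frac{81}{32}>\frac52=(1-\pi_1C)d_2+\pi_1Cd_1 .$$

Deleting action 4 gives a one-region example, with $\rho=17/8>2=d_1$. So (H4) cannot simply be dropped from Theorem 1.

The two-region example also attains equality in (6): starting from $\mathcal A_2$, we have $E[T]=16/3$.

## 5 | CONCLUSIONS

The regret and convergence time bounds for LEOS both follow from the alternation of crossings. Stopping the count at sample $n$ gives the first, and stopping it on arrival at the best region gives the second. We have not determined which reward distributions and stopping thresholds make UCB satisfy (H4). Remark 1 bounds the loss when it does not.

## APPENDIX

## A PROOFS

### A.1 Proof of Lemma 1

Let $G_k$ be the length of stage $k$, its regret, or the indicator that it ends with a specified move. Let $g_j$ be the mean of this quantity for a stage in region $j$. Since $\{k<K\}$ is decided when stage $k$ begins, (H1) gives

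$$E\sum_{k<K}G_k=\sum_{k,j}P(k<K,\,Y_k=j)\,g_j=\sum_jv_jg_j. \tag{7}$$

In particular, the expected numbers of moves $j\to j+1$ and $j+1\to j$ are $p_{j,j+1}v_j$ and $p_{j+1,j}v_{j+1}$. These two moves alternate along every path, so their numbers differ by at most one. □

### A.2 Proof of Theorem 1

Let $K\le n$ be the number of stages that begin within the first $n$ samples. Throughout, $O(1)$ denotes a quantity bounded independently of $n$.

*The limit.* Comparing (4) with (1) gives $v_j=w_jv_1+O(1)$, successively for $j=1,\dots,S$. The $K$ stages contain the first $n$ samples and fewer than $N$ others. Applying (7) to their lengths and to their regrets therefore gives

$$n=v_1\sum_jw_j\tau_j+O(1),\qquad R(n)=v_1\sum_jw_jR_j+O(1).$$

Eliminating $v_1$, we obtain $R(n)=\rho n+O(1)$, where

$$\rho=\frac{\sum_jw_jR_j}{\sum_jw_j\tau_j}. \tag{8}$$

*Lower bound.* By (H2), $R_j\ge md_j\ge md_1$ and $\tau_j\le N$. Hence $\rho\ge md_1/N$.

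*Upper bound.* By (H4), $\tau_jd_S-R_j\ge\tau_j(d_S-d_j)\ge0$. Using (3) and (8), keeping only the term $j=1$, and then applying (2),

$$d_S-\rho=\frac{\sum_jw_j(\tau_jd_S-R_j)}{W\,E[t]}\ge\frac{\tau_1(d_S-d_1)}{W\,E[t]}\ge\pi_1C\,(d_S-d_1).$$

This is the upper bound in (5). □

### A.3 Proof of Theorem 2

Let $H=\inf\{k:Y_k=1\}$ and take $K=\min(H,\ell)$ for a positive integer $\ell$. Then $v_1=0$, and (4) with (H3) gives $v_{j+1}\le\alpha v_j+1/(1-p_e)$. Therefore

$$v_{j+2}\le\frac{1+\alpha+\dots+\alpha^j}{1-p_e}\qquad(0\le j\le S-2).$$

Summing these inequalities bounds $E[K]=\sum_jv_j$ independently of $\ell$. By monotone convergence, the same bound holds for $E[H]$. Since $T\le NH$, (6) follows. □

### A.4 Proof of Remark 2

Identity (7) is unchanged, and entries into and exits from any set of regions alternate. Take $K$ as in A.2.

For single regions, alternation gives $vP=v+O(1)$, where $P$ is the transition matrix. Since $\sum_jv_j\ge n/N$, every limit point of $v/\sum_jv_j$ is stationary. The stationary distribution $\bar\pi$ is unique because region 1 is reachable from every region. By (7), $R(n)/n$ thus converges to $\sum_j\bar\pi_jR_j/\sum_j\bar\pi_j\tau_j$.

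Let $x_i$ be the sum of $v_j$ over the regions at distance $i$ from region 1. For the ball of radius $i$ around region 1, alternation gives

$$(1-p_e)\,x_{i+1}\le p_e\,x_i+1. \tag{9}$$

Dividing by $\sum_jv_j$ and letting $n\to\infty$ shows that the stationary mass at distance $i$ is at most $\alpha^i\bar\pi_1$. All distances are below $S$, so $\bar\pi_1\ge\pi_1$. Thus (2), (3) and (8) hold with $w_j=\bar\pi_j/\bar\pi_1$, and (5) follows as in A.2.

Inequality (9) also holds for the choice of $K$ in A.3. That proof, with $x_i$ in place of $v_{i+1}$, gives (6). □
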